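# Approximating a Sum of Arbitrarily Many Nonnegative Linear Ratios with Disjoint Numerators over the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a sum of linear ratios over the open simplex when the weights are positive, the numerators and denominators are linear forms with nonnegative coefficients, and each variable occurs in exactly one numerator. The number of ratios is part of the input, and no rank or conditioning assumption is made. A logarithmic linearization along cycles determines the global infimum within the factor $15/4$ by linear programming. A refinement gives a polynomial-time approximation scheme: for $n$ variables, relative error $\varepsilon$ is attained in time $n^{O(\varepsilon^{-2}\ln^3(1/\varepsilon))}$ times a polynomial in the input length. The same scheme maximizes the spectral radius of $\operatorname{diag}(w)A$ over probability vectors $w$, for any nonnegative matrix $A$. Unless P = NP, there is no fully polynomial scheme, and no constant factor is achievable if a variable may occur in two numerators or if the weights may be negative.

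## 1. Introduction

We study the sum of linear ratios problem with coefficients in the form

$$
(\mathrm{SLRC}):\quad H^*=\inf_{x\in D}H(x),\qquad H(x)=\sum_{j=1}^p\delta_j\frac{t_j(x)}{s_j(x)},\qquad D=\Big\{x\in\mathbb R^n: x>0,\ \sum_u x_u=1\Big\}. \tag{1}
$$

The data are rational. Except where Section 5 says otherwise, we make two assumptions.

**(A1)** Each $\delta_j$ is positive, and each $t_j$ and $s_j$ is a nonzero linear form with nonnegative coefficients.

**(A2)** Each variable occurs in exactly one numerator.

The denominators may overlap arbitrarily, and $p$ may be as large as $n$. The feasible region has no further linear constraints.

This class contains Shapiro's cyclic sum $\sum_u x_u/(x_{u+1}+x_{u+2})$, whose best uniform lower bound was found by Drinfeld [1]. It also contains the longer cyclic sums and the sums over digraphs studied by Sadov [2]. It is equivalent to distributing a budget over the rows of a nonnegative matrix so as to maximize the spectral radius, a problem treated by Elsner and Hadeler [3]. The class is NP-hard, since it encodes the clique number.

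Most global methods for sums of ratios use branch and bound. Shen and Wang [4] treated arbitrary coefficients. Jiao and Chen [5] wrote each ratio as $\exp(\ln t_j-\ln s_j)$ and linearized the exponential and the logarithm on boxes. Their convergence theorem gives no polynomial bound on the number of boxes. Depetrini and Locatelli [6] and Mittal and Schulz [7] gave approximation schemes for positive ratios over general polytopes, with running time exponential in $p$. Bomze and de Klerk [8] and de Klerk, Laurent and Parrilo [9] gave schemes for polynomials of fixed degree over the simplex. These search among points of bounded support, which does not suffice here (Example 1).

For the present class, [3] gives a descent method and bounds the optimal spectral radius by the maximum cycle geometric mean, with some refinements. The cycle mean itself can be too large by a factor $n$. Sadov [2] showed that the infimum is the girth of a strongly connected digraph when each denominator is the maximum over an out-neighborhood. Aharoni et al. [10] bounded the girth by twice the sum of the reciprocal out-degrees. We know of no earlier approximation scheme or constant-factor guarantee for (1) under (A1) and (A2).

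Our aim is to show that, for this class, linearization can replace branching, however many ratios there are. We start from the identity used in [5], but apply it along cycles, where the logarithms of the variables cancel. This already determines $H^*$ within the factor $15/4$. We then prove that every instance has a nearly optimal solution built from a ring of blocks of bounded size, each interacting only with nearby blocks. The ring may be long, but the best one is found by longest-path computations. The main tool is an uncrossing inequality for cycles normalized by a factorial. The general device of uncrossing is classical, and our rounding step uses multinomial sampling as in Nesterov [11].

Section 2 develops the linearization and proves the constant-factor bound. Section 3 gives the approximation scheme. Section 4 contains examples. Section 5 treats convex denominators and ratio constraints, and proves the hardness results. Section 6 concludes.

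## 2. New Linearizing Method

Suppose that $x_u$ has coefficient $b_u>0$ in $t_j$. Let row $u$ of a matrix $A$ be the coefficient vector of $s_j/(\delta_jb_u)$. By (A2),

$$
H(x)=\sum_{u=1}^n\frac{x_u}{(Ax)_u}. \tag{2}
$$

Here $A$ is nonnegative and has no zero row. Since $H$ is invariant under scaling, we minimize over all $x>0$.

We write $A(u,v)$ for matrix entries, $\rho$ for the spectral radius, $\mathbf 1_u$ for a unit vector, and $|z|$ for the sum of the coordinates of $z\ge0$. Put $\Delta=\{w\ge0:|w|=1\}$, $W=\operatorname{diag}(w)$ and $Z=\operatorname{diag}(z)$. The digraph of $A$ has an arc $u\to v$ when $A(u,v)>0$. The least positive entry of $A$ is $a_{\min}$.

We first show how to complete a vector with zero coordinates. Let $\bar x\ge0$ have support $R$. Assume that $(A\bar x)_u>0$ on $R$ and that every vertex $u$ has finite distance $d(u)$ to $R$. For $0<\eta\le1$, put $x_u=\bar x_u$ on $R$, and $x_u=\eta^{d(u)}\min_{v\in R}\bar x_v$ elsewhere. Each $u\notin R$ has an arc to a vertex $v$ with $x_v\ge x_u/\eta$. Hence

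$$
\frac{x_u}{(Ax)_u}\le\frac{\bar x_u}{(A\bar x)_u}\quad(u\in R),\qquad
\frac{x_u}{(Ax)_u}\le\frac{\eta}{a_{\min}}\quad(u\notin R). \tag{3}
$$

Call a strong component *closed* if no arc leaves it. The terms of (2) belonging to a closed component involve only its own variables. Applying (3), with $R$ the union of the closed components, shows that $H^*$ is the sum of their infima. It therefore suffices to treat irreducible $A$, where a positive $1\times1$ matrix counts as irreducible.

Part (a) of the next lemma is the Perron–Frobenius reformulation behind the link with [3].

**Lemma 1.** *Let $A$ be irreducible.*

*(a) $1/H^*=\max_{w\in\Delta}\rho(WA)$.*

*(b) Suppose that $z\ge0$ and $(ZA)^\ell(u,u)\ge1$ for some $u$ and some $\ell\ge1$. Let $\bar x$ be the coordinatewise maximum of the vectors $(ZA)^j\mathbf 1_u$, $0\le j<\ell$. Then $\bar x_v/(A\bar x)_v\le z_v$ on the support of $\bar x$. Its completion satisfies $H(x)\le|z|+n\eta/a_{\min}$, and so $H^*\le|z|$.*

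*Proof.* (a) Given $x>0$, put $w_u=x_u/\big((Ax)_uH(x)\big)$. Then $w\in\Delta$ and $WAx=x/H(x)$, so $\rho(WA)=1/H(x)$. Conversely, let $\rho=\rho(WA)>0$ and take a nonnegative eigenvector $\bar x$ for $\rho$. On its support, $\bar x_u/(A\bar x)_u=w_u/\rho$. Thus (3) gives $H^*\le1/\rho$.

(b) By monotonicity, $ZA\bar x\ge(ZA)^j\mathbf 1_u$ for $1\le j\le\ell$. Also $(ZA)^\ell\mathbf 1_u\ge\mathbf 1_u$. Therefore $ZA\bar x\ge\bar x$, and (3) applies. ∎

A *cycle* will mean a cyclic sequence $C=(u_1,\dots,u_m)$ with $m\ge1$ and $u_{m+1}=u_1$. Repeated vertices are allowed. For a nonnegative matrix $K$, put

$$
K(C)=\prod_{i=1}^mK(u_i,u_{i+1}).
$$

Take a cycle with $A(C)>0$, and keep in each of its denominators only the next variable. This leaves

$$
\sum_{i=1}^m\exp\{\ln x_{u_i}-\ln x_{u_{i+1}}-\ln A(u_i,u_{i+1})\}.
$$

When the exponential is replaced by its tangent at the mean exponent, the logarithms of the variables cancel. The result is $mA(C)^{-1/m}$. We therefore define

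$$
\Lambda_m=\max_{(u_1,\dots,u_m)}\sum_{i=1}^m\ln A(u_i,u_{i+1}),\qquad
\Gamma=\min_{1\le m\le n}m\exp(-\Lambda_m/m), \tag{4}
$$

with $\ln0=-\infty$. For fixed $u_1$, the maximum is a longest-path problem in an acyclic network with $m+1$ layers, and hence a linear program.

Dropping terms from a denominator increases a ratio, so it is not evident that $\Gamma$ gives a lower bound. To obtain one, we introduce

$$
\beta(K)=\sup_C\left(\frac{K(C)}{(m-1)!}\right)^{1/m},\qquad m=\text{length of }C. \tag{5}
$$

A cycle with a repeated vertex splits into two cycles of lengths $m_1+m_2=m$, and $(m_1-1)!\,(m_2-1)!\le(m-1)!$. The supremum is therefore attained among the finitely many cycles with distinct vertices. We call such a maximizer *critical*. It follows that $\beta$ is continuous, monotone and positively homogeneous. Stirling's inequality gives

$$
(m-1)!\ge\sqrt{2\pi/m}\,(m/e)^m\ge(m/3)^m. \tag{6}
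$$

The second step holds because $(3/e)^{2m}\ge 2e\ln(3/e)\,m>m/2$.

The next lemma says that no vertex is a good detour at two distant places of a critical cycle.

**Lemma 2 (uncrossing).** *Let $K\ge0$ and $\beta=\beta(K)>0$. Let $C=(u_1,\dots,u_m)$ be critical, and put*

$$
r_i(v)=\frac{K(u_i,v)K(v,u_{i+1})}{K(u_i,u_{i+1})}.
$$

*Then, for every vertex $v$, every $i$ modulo $m$, and $1\le d\le m-1$,*

$$
r_i(v)\le m\beta,\qquad r_i(v)\,r_{i+d}(v)\le\beta^2\,m\Big/\binom md, \tag{7}
$$

$$
\sum_{i=1}^m r_i(v)\le\tfrac54m\beta. \tag{8}
$$

*Proof.* We have $K(C)=\beta^m(m-1)!$. Inserting $v$ after $u_i$ gives a cycle of length $m+1$. Thus $K(C)r_i(v)\le\beta^{m+1}m!$, which is the first inequality.

Next consider

$$
C_1=(v,u_{i+1},\dots,u_{i+d}),\qquad C_2=(v,u_{i+d+1},\dots,u_{i+m}).
$$

Their lengths are $d+1$ and $m-d+1$. Therefore

$$
K(C)\,r_i(v)\,r_{i+d}(v)=K(C_1)K(C_2)\le\beta^{m+2}\,d!\,(m-d)!,
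$$

which is the second inequality.

Let $\theta=\max_ir_i(v)/\beta$, so that $\theta\le m$. If $\theta\le1$, then (8) is clear. Otherwise, since $\binom md\ge m$, each term other than a chosen largest one is at most $\beta/\theta$. The function $\theta+(m-1)/\theta$ is convex, so on $[1,m]$ it is at most $m+(m-1)/m\le5m/4$. ∎

**Lemma 3.** *For every nonnegative matrix $B$ and every $w\in\Delta$, we have $\rho(WB)\le\frac54\beta(B)$.*

*Proof.* We may assume that $\rho=\rho(WB)>0$. Then the digraph of $B$ contains a cycle, so $\beta(B)>0$. For $0\le\tau<1/\rho$, put

$$
K_\tau=B(I-\tau WB)^{-1},\qquad b(\tau)=\beta(K_\tau).
$$

Then $K_\tau\ge B$ and $K_\tau'=K_\tau WK_\tau$. If $C$ is critical for $K_\tau$, (8) gives

$$
\frac{d}{d\tau}\ln K_\tau(C)=\sum_vw_v\sum_ir_i(v)\le\tfrac54\,m\,b(\tau).
$$

The function $b$ is a maximum of finitely many continuous functions, and those attaining the maximum at a given point are smooth near it. Its right derivative therefore exists and is at most $\frac54b^2$. Consequently $1/b(\tau)+\frac54\tau$ is nondecreasing.

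Cycles of length one show that $b(\tau)\ge\operatorname{tr}(WK_\tau)$. Summing over the eigenvalues $\lambda$ of $WB$, we get

$$
\tau\,b(\tau)\ge\sum_\lambda\frac{\tau\lambda}{1-\tau\lambda}.
$$

Each summand has real part at least $-1/2$, and the summand for $\lambda=\rho$ tends to infinity as $\tau\uparrow1/\rho$. Hence $b(\tau)\to\infty$, and $1/\beta(B)=1/b(0)\le5/(4\rho)$. ∎

**Theorem 1.** *Let $A$ be nonnegative and irreducible. Then the infimum of (2) satisfies*

$$
\tfrac4{15}\,\Gamma\le H^*\le\Gamma. \tag{9}
$$

*For any instance satisfying (A1) and (A2), the same bounds hold with $\Gamma$ summed over the closed components.*

*Proof.* For a cycle with $A(C)>0$, the vector $z=A(C)^{-1/m}\sum_i\mathbf 1_{u_i}$ satisfies $(ZA)^m(u_1,u_1)\ge1$. Lemma 1(b) gives $H^*\le\Gamma$.

A critical cycle for $A$ has length at most $n$, so (6) gives $\beta(A)\le3/\Gamma$. By Lemmas 1(a) and 3,

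$$
1/H^*\le\tfrac54\beta(A)\le\frac{15}{4\Gamma}.
$$

The last assertion follows from the decomposition after (3). ∎

## 3. Algorithm and Its Convergence

We now replace the vertices of a cycle by blocks of weights. Let $1/\varepsilon\ge10$ be an integer, and put

$$
L=\Big\lceil\frac1\varepsilon\ln\frac{15}\varepsilon\Big\rceil,\qquad
J=\Big\lceil4\log_2\frac{600L}{\varepsilon}\Big\rceil,\qquad
k=(2J+1)L,\qquad N=k/\varepsilon. \tag{10}
$$

These numbers depend only on $\varepsilon$.

Fix a step $h>0$. A *block* is a triple $(u,q,\xi)$, where $u$ is a vertex, $q$ is a positive integer, and $\xi\in\mathbb Z_{\ge0}^n$ has $|\xi|=N$. A *ring* is a cyclic sequence of $m\le n$ blocks $(u_i,q_i,\xi^i)$. Write $\operatorname{dist}$ for the cyclic distance on $\{1,\dots,m\}$, and put

$$
z^i=\frac{hq_i}{N}\,\xi^i,\qquad
Z_i=\sum_{i':\,\operatorname{dist}(i,i')\le J}\operatorname{diag}(z^{i'}),\qquad
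\varphi_i=\max_{1\le j\le L}(Z_iA)^j(u_i,u_{i+1}). \tag{11}
$$

The *cost* of the ring is $\sum_i|z^i|=h\sum_iq_i$. The ring is *feasible* if

$$
\sum_{i=1}^m\ln\varphi_i\ge0. \tag{12}
$$

Given a feasible ring, let $z=\sum_iz^i$, let $j_i$ attain the maximum in (11), and put $\ell=\sum_ij_i$. Since $Z\ge Z_i$,

$$
(ZA)^\ell(u_1,u_1)\ge\prod_i\varphi_i\ge1. \tag{13}
$$

For irreducible $A$, Lemma 1(b) then shows that the cost of the ring is at least $H^*$. The following approximate converse is the central step.

**Lemma 4.** *Let $A$ be any nonnegative matrix, let $w\in\Delta$, and suppose that $\rho=\rho(WA)>0$. For every $h>0$, there is a feasible ring of cost at most $(1+4\varepsilon)/\rho+nh$.*

*Proof.* **Choice of the cycle.** Put $B_j=A(WA)^{j-1}$. For $\tau>0$, define the matrix

$$
K^{(\tau)}(u,v)=\max_{1\le j\le L}\tau^jB_j(u,v).
$$

The function $\beta(K^{(\tau)})$ is continuous and tends to zero as $\tau\downarrow0$. Applying Lemma 3 to $B_L$ gives

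$$
\beta(K^{(\tau)})\ge\tau^L\beta(B_L)\ge\tfrac45(\tau\rho)^L.
$$

At $\tau=e^\varepsilon/\rho$, the right side is at least $12/\varepsilon$. We can therefore fix $\tau\le e^\varepsilon/\rho$ such that $K=K^{(\tau)}$ has $\beta(K)=12/\varepsilon$.

Let $C=(u_1,\dots,u_m)$ be critical for $K$, so that $m\le n$. By (6),

$$
K(C)\ge(4m/\varepsilon)^m. \tag{14}
$$

Choose $j_i\le L$ with $K(u_i,u_{i+1})=\tau^{j_i}B_{j_i}(u_i,u_{i+1})$, and put $\ell=\sum_ij_i$.

**Localization.** Define the weight of a walk to be the product of the entries of $A$ on its arcs and the entries of $w$ at its interior visits. The walks with $j_i$ arcs from $u_i$ to $u_{i+1}$ have total weight $B_{j_i}(u_i,u_{i+1})$. Choose one of them, $\omega_i$, with probability proportional to its weight, independently for each $i$.

Let $r_i(v)$ be as in Lemma 2. For $0<j<j_i$, the probability that $\omega_i$ is at $v$ after $j$ steps is

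$$
\frac{w_v\,B_j(u_i,v)\,B_{j_i-j}(v,u_{i+1})}{B_{j_i}(u_i,u_{i+1})}\le w_v\,r_i(v). \tag{15}
$$

Assign each vertex $v$ to a position $o(v)$ at which $r_i(v)$ is largest. Suppose that $\operatorname{dist}(i,o(v))=d\ge1$. Then $d\le m/2$, and

$$
\frac1m\binom md=\frac1d\binom{m-1}{d-1}\ge\frac{2^{d-1}}d\ge\frac{2^{d/2}}4.
$$

Since $r_i(v)^2\le r_i(v)\,r_{o(v)}(v)$, (7) gives

$$
r_i(v)\le\frac{24}{\varepsilon}\,2^{-d/4}. \tag{16}
$$

Call $\omega_i$ *local* if all its interior vertices $v$ satisfy $\operatorname{dist}(i,o(v))\le J$. At most two positions lie at a given distance from $o(v)$. By (15) and (16), the probability that some $\omega_i$ is not local is at most

$$
L\sum_vw_v\cdot2\sum_{d>J}\frac{24}{\varepsilon}\,2^{-d/4}\le\frac{288L}{\varepsilon}\,2^{-J/4}<\frac12. \tag{17}
$$

This bound does not depend on $m$ or $n$.

**Allocation of the weights.** Define

$$
y^i=\tau\Big(\sum_{v:\,o(v)=i}w_v\mathbf 1_v+\frac\varepsilon m\,\mathbf 1_{u_i}\Big).
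$$

Then $\sum_i|y^i|=\tau(1+\varepsilon)$. For arbitrary nonnegative vectors $z^1,\dots,z^m$, form the matrices $Z_i$ as in (11), and put

$$
\Phi(z^1,\dots,z^m)=\prod_{i=1}^m(Z_iA)^{j_i}(u_i,u_{i+1}).
$$

Evaluate $\Phi$ at $(y^1,\dots,y^m)$. In factor $i$, the initial vertex has weight at least $\tau\varepsilon/m$. Each interior vertex $v$ of a local walk has weight at least $\tau w_v$. That factor is therefore at least

$$
\frac\varepsilon m\,K(u_i,u_{i+1})\,\Pr(\omega_i\text{ is local}).
$$

By independence, (14) and (17),

$$
\Phi(y^1,\dots,y^m)\ge\tfrac12\,4^m\ge2^m. \tag{18}
$$

**Rounding.** The polynomial $\Phi$ has nonnegative coefficients and is homogeneous of degree $\ell$. Each vector $z^i$ occurs in at most $2J+1$ factors. Hence $\Phi$ has degree at most $k=\varepsilon N$ in the coordinates of each $z^i$.

Independently for each $i$, draw $N$ vertices from the distribution $\pi^i=y^i/|y^i|$. Let $\xi^i$ count the draws, and put $\hat y^i=|y^i|\,\xi^i/N$. Consider a monomial with exponents $\alpha_v$ and degree $d\le k$. Counting only ordered $d$-tuples of distinct draws gives

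$$
\mathbb E\prod_v(\xi^i_v)^{\alpha_v}\ge N(N-1)\cdots(N-d+1)\prod_v(\pi^i_v)^{\alpha_v}\ge\big((1-\varepsilon)N\big)^d\prod_v(\pi^i_v)^{\alpha_v}. \tag{19}
$$

Thus $\mathbb E\,\Phi(\hat y)\ge(1-\varepsilon)^\ell\,\Phi(y)$. Some outcome therefore has $\Phi\big(\hat y/(1-\varepsilon)\big)\ge1$.

For this outcome, set $q_i=\big\lceil|y^i|/((1-\varepsilon)h)\big\rceil$. The blocks $(u_i,q_i,\xi^i)$ satisfy $z^i\ge\hat y^i/(1-\varepsilon)$, so they form a feasible ring. Its cost is at most

$$
\frac{e^\varepsilon(1+\varepsilon)}{(1-\varepsilon)\rho}+mh\le\frac{1+4\varepsilon}{\rho}+nh,
$$

where we used $\varepsilon\le1/10$. ∎

The vector $w$ is used only in the proof. For irreducible $A$, the algorithm is as follows.

*Step 1.* Compute a rational number $G\in[\Gamma/5,\Gamma/4]$ from (4). Set $h=\varepsilon G/n$ and $q=1$.

*Step 2.* For each $m\le\min\{n,q\}$, maximize $\sum_i\ln\varphi_i$ over rings of $m$ blocks with $\sum_iq_i=q$.

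*Step 3.* If every maximum is negative, increase $q$ by one and return to Step 2.

*Step 4.* Take a feasible ring and put $U=hq$. Construct $x$ from (13) and Lemma 1(b), with $\eta=\min\{1,\varepsilon Ga_{\min}/n\}$. Return $x/|x|$ and $LB=U/(1+5\varepsilon)$.

For reducible $A$, run these steps on each closed component and add the lower bounds. Join the resulting vectors, and complete them by (3) at an additional cost of at most $\varepsilon$ times the sum of the numbers $G$.

**Theorem 2.** *Assume (A1) and (A2). Let $n\ge2$, and let $1/\varepsilon\ge10$ be an integer. The deterministic algorithm above returns rational $x\in D$ and $LB$ such that*

$$
LB\le H^*\le H(x)\le(1+8\varepsilon)\,LB.
$$

*Its running time is $n^{O(\varepsilon^{-2}\ln^3(1/\varepsilon))}$ times a polynomial in the input length. The implied constant and the polynomial are independent of $p$ and of the data.*

*Proof.* First let $A$ be irreducible. Theorem 1 gives $G\le H^*\le5G$. Apply Lemma 4 to a maximizer in Lemma 1(a). Together with (13), this shows that the algorithm stops with

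$$
H^*\le U\le(1+4\varepsilon)H^*+\varepsilon G\le(1+5\varepsilon)H^*.
$$

In particular, $q\le8n/\varepsilon$. The returned vector satisfies $H(x)\le U+\varepsilon G\le(1+\varepsilon)U$.

For reducible $A$, the final completion gives $H(x)\le(1+2\varepsilon)\sum U$, the sum being over the closed components. The accuracy claim follows from $(1+2\varepsilon)(1+5\varepsilon)\le1+8\varepsilon$.

It remains to implement Step 2. There are at most $S=q\,n^{N+1}$ possible blocks. If $m\le2J+1$, enumerate all rings.

Otherwise, write $P_i$ for block $i$, and observe that $\varphi_i$ depends only on $P_{i-J},\dots,P_{i+J}$. Enumerate $P_1,\dots,P_{2J}$. For each choice, build an acyclic network with stages $2J,\dots,m+2J$. A node at stage $i$ records the last $2J$ blocks and the sum of the integers $q_{i'}$ with $i'\le\min\{i,m\}$. An arc into stage $i$ appends $P_i$ and has length $\ln\varphi_{i-J}$. In the last $2J$ stages, require $P_{m+i}=P_i$. At the last stage, require the recorded sum to be $q$.

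Paths through this network correspond to rings, and each $\ln\varphi_i$ is counted exactly once. Step 2 thus consists of $S^{O(J)}$ longest-path problems, each of size $S^{O(J)}$. By (10), $NJ=O(\varepsilon^{-2}\ln^3(1/\varepsilon))$.

Here and in (4), path lengths can be compared exactly by multiplying rational numbers instead of adding their logarithms. The number $G$ is found by bisection. Since $m\le n$ and $\ell\le nL$, all numbers, including the coordinates of $x$, have bit length polynomial in the input length and $1/\varepsilon$. ∎

**Corollary 1.** *Let $A$ be any nonnegative rational matrix. Within the time bound of Theorem 2, one can find $w\in\Delta$ with*

$$
\rho(WA)\ge\frac1{1+8\varepsilon}\max_{w'\in\Delta}\rho(W'A).
$$

*Proof.* The spectral radius of $WA$ is the largest spectral radius of its diagonal blocks on the strong components of $A$. An optimal $w$ may therefore be supported on one component. Apply Theorem 2 to each component containing a cycle, convert $x$ to $w$ as in Lemma 1(a), and keep the best result. If there is no such component, the maximum is zero. ∎

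## 4. Examples

The examples are analytic, and no numerical experiments are reported.

**Example 1.** Let $H(x)=\sum_ux_u/x_{u+1}$, with indices modulo $n$. Then $H^*=\Gamma=n$, and

$$
\rho(WA)=(w_1\cdots w_n)^{1/n}.
$$

Every $w$ with a zero coordinate has spectral radius zero. Thus no search over weights of bounded support can approximate the optimum. The maximum cycle geometric mean is $1$, whereas the optimal spectral radius is $1/n$.

**Example 2.** Let $A$ be the adjacency matrix of a connected graph with clique number $\omega\ge2$. By symmetry,

$$
\rho(WA)=\max_{\|f\|_2=1,\ f\ge0}\ \sum_{u,v}A(u,v)\sqrt{w_u}f_u\sqrt{w_v}f_v.
$$

The vector with coordinates $\sqrt{w_u}f_u$ has sum at most one, and it equals $w$ when $f=\sqrt w$. Hence

$$
\max_{w\in\Delta}\rho(WA)=\max_{y\in\Delta}y^TAy=1-\frac1\omega,
$$

where the last equality is the Motzkin–Straus theorem [12]. Therefore

$$
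H^*=\frac{\omega}{\omega-1},\qquad\Gamma=2. \tag{20}
$$

For a triangle, this recovers Nesbitt's value $3/2$.

**Example 3.** Fix $g>0$, and put $A(u,u+d)=e^{-gd/n}$ for $1\le d\le n$, with indices modulo $n$. Along any cycle, the increments $d$ sum to a positive multiple of $n$. Thus $A(C)\le e^{-g}$, and $\Gamma\ge\min_m me^{g/m}\ge eg$. A constant vector gives

$$
H^*\le\frac{n(e^{g/n}-1)}{1-e^{-g}}\longrightarrow\frac{g}{1-e^{-g}}\qquad(n\to\infty).
$$

Letting $g\to\infty$ shows that the factor $15/4$ in Theorem 1 cannot be replaced by a number smaller than $e$.

## 5. Some Extensions

We first allow nonlinear denominators. The following theorem covers, for example, the sums over digraphs in [2] whose denominators are $\ell_\alpha$-norms, for every $1\le\alpha\le\infty$.

**Theorem 3.** *Let $s_1,\dots,s_n:\mathbb R_{\ge0}^n\to\mathbb R_{\ge0}$ be convex, positively homogeneous, coordinatewise nondecreasing and not identically zero. For $H(x)=\sum_ux_u/s_u(x)$, the accuracy in Theorem 2 can be attained with $n^{O(\varepsilon^{-2}\ln^3(1/\varepsilon))}$ exact evaluations of the $s_u$, real arithmetic operations, comparisons and root extractions.*

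*Proof.* Put $A^0(u,v)=s_u(\mathbf 1_v)$. Monotonicity and subadditivity give

$$
\max_vA^0(u,v)\,x_v\le s_u(x)\le(A^0x)_u.
$$

They also show that $s_u$ depends only on those $x_v$ with $A^0(u,v)>0$. The completion (3) and the reduction to closed components therefore hold for the digraph of $A^0$. Assume that $A^0$ is irreducible. Step 1, applied to $A^0$, gives $G\le H^*\le5nG$.

In (11) and in Lemma 1(b), replace multiplication by $ZA$ with the map

$$
F_z(x)=\big(z_us_u(x)\big)_u.
$$

Thus $\varphi_i$ is the maximum over $j\le L$ of coordinate $u_i$ of the $j$th iterate at $\mathbf 1_{u_{i+1}}$, using the weights in $Z_i$. The map $F_z$ is homogeneous in $x$ and monotone in both $x$ and $z$. These are the only properties used in (13) and Lemma 1(b), so both remain valid.

Conversely, take any $x>0$, and let row $u$ of $A$ be a subgradient of $s_u$ at $x$. Monotonicity gives $A\ge0$. Convexity and homogeneity give $(Ax)_u=s_u(x)$ and $(Ax')_u\le s_u(x')$ for all $x'\ge0$. As in Lemma 1(a), some $w\in\Delta$ has $\rho(WA)=1/H(x)$.

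Lemma 4 now gives a ring of cost at most $(1+4\varepsilon)H(x)+\varepsilon G$ that is feasible for $A$. It remains feasible for the nonlinear maps, whose iterates dominate the linear ones. Taking the infimum over $x$ gives $U\le(1+5\varepsilon)H^*$. The rest of the proof of Theorem 2 applies, with $q\le8n^2/\varepsilon$. ∎

Jiao and Chen [5] also consider constraints that are sums of ratios. We can handle a fixed number of such constraints, up to a small violation, when they are nonnegative combinations of the ratios in (2). One of them may be the objective divided by a trial value.

**Theorem 4.** *Fix $M\ge1$ and an integer $1/\varepsilon\ge10M$. Let $A$ be nonnegative, rational and irreducible, and put*

$$
H_\sigma(x)=\sum_u\delta_{\sigma u}\frac{x_u}{(Ax)_u},\qquad\sigma=1,\dots,M,
$$

*where the $\delta_{\sigma u}\ge0$ are rational and $\sum_\sigma\delta_{\sigma u}>0$ for each $u$. In polynomial time, one can either find $x\in D$ with all $H_\sigma(x)\le1+10M\varepsilon$, or correctly report that no $x\in D$ has all $H_\sigma(x)\le1$.*

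*Proof.* Divide row $u$ of $A$ and all the $\delta_{\sigma u}$ by $\sum_\sigma\delta_{\sigma u}$. This preserves each $H_\sigma$, and now $\sum_\sigma\delta_{\sigma u}=1$. Set $h=\varepsilon/n$. Search for a feasible ring satisfying

$$
h\sum_i\big\lceil\delta_\sigma^Tz^i/h\big\rceil\le1+9M\varepsilon,\qquad\sigma=1,\dots,M. \tag{21}
$$

Such a ring has cost at most $2M$. The networks in Theorem 2 can perform the search by recording these $M$ integer sums. If a ring is found, Lemma 1(b) and (3), with $n\eta/a_{\min}\le\varepsilon$, give the required $x$.

Suppose that some $x$ has all $H_\sigma(x)\le1$. We show that the search succeeds. Follow the proof of Lemma 4, with $w$ obtained from $x$ as in Lemma 1(a). Then $1/\rho=\sum_\sigma H_\sigma(x)\le M$ and $\delta_\sigma^Tw/\rho\le1$. Consequently

$$
\sum_i\delta_\sigma^Ty^i\le e^\varepsilon(1+M\varepsilon),\qquad\sum_i|y^i|\le e^\varepsilon M(1+\varepsilon).
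$$

Call sample $i$ *good* if $\delta_\sigma^T\xi^i/N\le\delta_\sigma^T\pi^i+2\varepsilon$ for all $\sigma$. Condition on the values of any $d\le k=\varepsilon N$ of its draws. These contribute at most $\varepsilon N$ to each sum. Hoeffding's inequality [13], applied to the other draws, bounds the conditional probability of a bad sample by $Me^{-2\varepsilon^2N}$. By (10), this is less than $1/2$.

Hence (19) remains true if the indicator of a good sample is inserted on the left and a factor $1/2$ on the right. The factor $2^m$ in (18) absorbs these losses. Some outcome therefore has all samples good and gives a feasible ring.

The two upward roundings add at most $2nh=2\varepsilon$. The left side of (21) is thus at most

$$
\frac{e^\varepsilon}{1-\varepsilon}\big(1+M\varepsilon+2M\varepsilon(1+\varepsilon)\big)+2\varepsilon\le1+9M\varepsilon.\qquad∎
$$

Finally, we show what cannot be extended. We use three known hardness results.

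- Approximating minimum set cover within any constant factor is NP-hard [14].
- For each $\gamma>0$, approximating the independence number of an $n$-vertex graph within $n^{1-\gamma}$ is NP-hard [15].
- Under the Gap Exponential Time Hypothesis (Gap-ETH), there is $c>0$ with the following property [16]. For all sufficiently large $r$, no $O_r(n^{cr})$-time algorithm distinguishes clique number at least $2r$ from clique number less than $r$.

**Theorem 5.**

*(a) Under (A1) and (A2), there is no fully polynomial approximation scheme unless P = NP. Under Gap-ETH, no scheme has running time $f(\varepsilon)\,\mathcal L^{o(1/\varepsilon)}$, where $\mathcal L$ is the input length and $f$ is any function.*

*(b) If (A1) holds and each variable occurs in one or two numerators, then approximating $H^*$ within any constant factor is NP-hard.*

*(c) If (A1) and (A2) hold except that all $\delta_j=-1$, then approximating $|H^*|$ within $n^{1-\gamma}$ is NP-hard for every $\gamma>0$.*

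*Proof.* (a) Add a universal vertex to a graph with clique number $\omega$. By (20), the resulting instance has $H^*=1+1/\omega$. A relative error that is a small multiple of $n^{-2}$ determines $\omega$. Relative error $1/(3r)$ distinguishes $\omega\ge2r$ from $\omega<r$.

(b) Consider a set cover instance with elements $1,\dots,a$, a family of $b$ sets, and optimum $c^*$. Introduce a variable $x_S$ for each set and a variable $y_i$ for each element. Put

$$
H=\sum_S\frac{x_S}{x_S+y_1}+b^2\sum_{i=1}^{a-1}\frac{y_i}{y_{i+1}}+b^2\sum_{i=1}^a\frac{y_i}{\sum_{S\ni i}x_S}.
$$

Each variable occurs in one or two numerators. Take $y_i=\eta^{-i}$. Take $x_S=\eta^{-a-1}$ on a minimum cover, and $x_S=1$ elsewhere. Letting $\eta\downarrow0$ gives $H^*\le c^*$.

Conversely, suppose that $H<b$. Then $y_1\le\dots\le y_a$, and $\sum_{S\ni i}x_S>by_1$ for every $i$. The sets with $x_S>y_1$ therefore form a cover, and each contributes more than $1/2$ to $H$. If instead $H\ge b$, then $H\ge c^*$. Thus $c^*/2\le H^*\le c^*$.

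(c) For a graph with independence number $\alpha$, put

$$
H(x)=-\sum_u\frac{x_u}{x_u+\sum_{v\sim u}x_v}.
$$

We use the weighted form of the Caro–Wei argument [17]. Give each vertex $u$ an independent exponential clock of rate $x_u$. The vertices whose clocks ring before those of all their neighbors form an independent set, of expected size $-H(x)$. So $H\ge-\alpha$. Letting $x$ tend to the indicator of a maximum independent set gives $H^*=-\alpha$. ∎

## 6. Concluding Remarks

Under (A1) and (A2), a sum of arbitrarily many linear ratios can be minimized over the simplex to any fixed relative accuracy in polynomial time. The method also returns a lower bound of the same accuracy. It rests on the structure in Lemma 4: nearly optimal weights can be arranged around a ring so that each part interacts with only a bounded number of others.

Three limitations remain. The results do not cover general polyhedral feasible regions. The scheme of Section 3 is a complexity result and is not practical for small $\varepsilon$, although the bound in Theorem 1 is inexpensive. Finally, neither quantitative bound is known to be sharp. The best factor in Theorem 1 lies between $e$ and $15/4$. Under Gap-ETH, the best exponent of $n$ lies between order $\varepsilon^{-1}$ and order $\varepsilon^{-2}\ln^3(1/\varepsilon)$.
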